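# The Approximation Threshold of Robust Set Cover with Exponential Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage robust set cover there are $n$ clients and $m\ge n$ sets. Some sets are bought in advance, an adversary activates up to $k$ clients, and the cover is completed at prices inflated by a common factor. We give a polynomial-time algorithm with approximation ratio
$$(1+o(1))\max\Big\{\ln n,\ \frac{\ln m}{2\ln\ln m-\ln\ln n}\Big\}.$$
Our main result is that this ratio is optimal, including the leading constant, for $(\ln\ln m)^3\le\ln n\le\ln m/\ln\ln m$, unless NP has subexponential-time algorithms. For larger $n$ the ratio is $(1+o(1))\ln n$, the threshold of ordinary set cover. Under the same assumption, the ratio $n^c$ is unattainable for some constant $c>0$, even with unit costs.

For the fractional problem we assume only $\mathrm P\ne\mathrm{NP}$ and obtain two different thresholds: $\ln m/\ln\ln m$ for estimating the optimal cost, and half of that for finding a near-optimal first stage.

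## 1 Introduction

A planner who must serve an uncertain demand can buy resources early, when they are cheap, or late, when the demand is known. *Two-stage robust optimization* judges this decision by its worst-case cost. Dhamdhere, Goyal, Ravi and Singh [5] studied approximation algorithms for such problems when the possible demands are listed. Feige, Jain, Mahdian and Mirrokni [11] introduced the model considered here, in which any $k$ clients may appear.

For robust set cover, Feige et al. obtained the ratio $O(\log m\log n)$. For unit costs they stated the ratio $\max\{\ln n,\ln m\}$ and asked whether the term $\ln m$ can be improved. They also sketched an $\Omega(\log m/\log\log m)$ hardness result for the adversary's problem, assuming that 3SAT has no subexponential algorithm, and noted that $\mathrm P\neq\mathrm{NP}$ did not seem to suffice for the available techniques.

Gupta, Nagarajan and Ravi [13] improved the ratio for general costs to $O(\log m+\log n)$. For the fractional problem, El Housni and Goyal [9] obtained $O(\log m/\log\log m)$; see [8] for extensions. In this paper we determine how far these ratios can be improved.

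### 1.1 Preliminaries

An instance consists of $n\ge3$ clients, $m$ sets $S$ with costs $c_S>0$ that together cover the clients, an integer $k$, and an inflation factor $\lambda\ge1$. Duplicating sets or clients changes no optimum, so we assume $m\ge n$. For a set $F$ of clients, $\mathrm{cov}(F)$ and $\mathrm{cov}^*(F)$ denote the least costs of an integral and a fractional cover. The greedy algorithm finds a cover of cost at most $(1+\ln n)\,\mathrm{cov}^*(F)$ [4].

A *plan* is a collection $X$ of sets bought in the first stage. Its cost is
$$c(X)+\lambda\max_{|F|\le k}\mathrm{cov}\big(F\setminus\textstyle\bigcup X\big),$$
and OPT is the least cost of a plan. In the *fractional* problem, which is program $(P)$ of [11], both stages may buy fractions of sets. The *max-min value* is $\max_{|F|\le k}\mathrm{cov}(F)$, with $\mathrm{cov}^*$ in the fractional case. It equals OPT when $\lambda=1$.

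An $\alpha$-*approximation* outputs a plan of cost at most $\alpha\,\mathrm{OPT}$. An $\alpha$-*estimation* outputs a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$. Both are deterministic and run in time polynomial in the input length. Our approximation algorithms also compute the second stage efficiently. Our lower bounds hold even if an optimal second stage is supplied for free.

We write $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{s^\delta})$ and
$$g=\ln\ln m,\qquad L=\frac{\ln m}{g},\qquad \rho=\max\Big\{\ln n,\ \frac{\ln m}{2g-\ln\ln n}\Big\}.$$

### 1.2 Our Contribution

Section 2 gives a $(1+o(1))\rho$-approximation. Section 4 proves that $(1-\epsilon)\rho$ is impossible for $g^3\le\ln n\le L$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. For example, if $\ln n=(\ln m)^x$ with $0<x<1$, the threshold is $L/(2-x)$. If $\ln n\ge L$, then $\rho=\ln n$. This is the threshold of ordinary set cover [7, 10], which is the special case of very large $\lambda$.

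For unit costs, the same assumption gives an answer to the question of [11]. The term $\ln m$ can be reduced to $(1+o(1))L$, but not to $(\frac12-\epsilon)L$. The latter bound is tight when $\ln n$ is about $g^3$.

The formula for $\rho$ has a short explanation. Suppose that an instance is hard to approximate within a factor $D$. Waiting must be a bad plan, so $\lambda$ must be roughly $D$ or more. Covering everything must also be a bad plan, so the part worth covering must be hidden among roughly $D/\ln n$ decoys. The adversary can spread its clients over these decoys. To make sure that some set still contains $D$ of its clients, the instance needs $m\approx(D^2/\ln n)^D$ sets.

Hardness of estimation needs no decoys, and $m\approx D^D$ sets suffice. Accordingly, if $\mathrm P\ne\mathrm{NP}$, the fractional problem has estimation threshold $L$ (Sections 2 and 3) and approximation threshold $L/2$ (Sections 2 and 4). These are consistent because the cost of a given plan is itself hard to evaluate. Feige and Jozeph [12] studied separations in the opposite direction, where estimation is the easier task.

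Section 5 considers ratios that depend on $n$ alone. Feige et al. gave a $\sqrt n$-approximation for the fractional max-min problem. We show that some power of $n$ is unavoidable, for both the max-min and the robust problem, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. We do not determine the best exponent, or the exact threshold when $\ln n<g^3$.

Finally, the factor-2 hardness of robust edge cover in [11] rests on an indistinguishability assumption. Appendix A derives it from $\mathrm P\ne\mathrm{NP}$.

## 2 Threshold algorithms for robust set cover

Let $w_i$ be the cost of the cheapest set containing client $i$, and let $C_\tau=\{i:w_i>\tau\}$. As in [13], our plans cover $C_\tau$ for some $\tau$. The improvement comes from letting the analysis, and the choice of $\tau$, depend on $\lambda$.

The first lemma is the dual-rounding argument of [13, Claim 3.3] and [9, Lemma 3.3], with its parameters left free.

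**Lemma 1** *Let $C$ be a set of clients, and let $M>0$ satisfy $\mathrm{cov}^*(F)\le M$ for all $F\subseteq C$ with $|F|\le k$. Suppose that $\beta>\mu>0$ and*
$$\beta\ln(\beta/\mu)-\beta+\mu>\ln m. \tag{1}$$
*Then $\mathrm{cov}^*(C\cap C_\tau)\le k\tau/\mu$ for $\tau=\beta M/k$.*

**Proof:** Otherwise, LP duality gives weights $y_i\ge0$ on $C\cap C_\tau$, of total more than $k\tau/\mu$, with $y(S)\le c_S$ for every $S$. Draw $k$ clients independently with probabilities proportional to $y$.

If $S$ meets $C_\tau$, then $c_S/\tau>1$, and the expected number of draws in $S$ is at most $\mu c_S/\tau$. By the Chernoff bound and (1), this number reaches $\beta c_S/\tau$ with probability less than $1/m$. Fix an outcome in which this happens for no set, and give each draw weight $\tau/\beta$. We obtain a dual solution of value $M$, supported on at most $k$ clients, with slack in every constraint. Scaling it up contradicts the choice of $M$. ■

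The second lemma is a standard weighted form of the greedy bound.

**Lemma 2** *There is a polynomial-time algorithm that, given $F$, finds a cover of cost at most $(1+\ln\beta)M$ whenever $\mathrm{cov}^*(F)\le M$, $w(F)\le\beta M$ and $\beta\ge1$.*

**Proof:** Repeatedly buy the set with the least cost per unit of newly covered $w$-weight. When weight $x$ remains, this price is at most $\min\{1,M/x\}$. The total cost is at most $\int_0^{\beta M}\min\{1,M/x\}\,dx$. ■

**Theorem 1** *Robust set cover has a $(1+o(1))\rho$-approximation, as $m\to\infty$.*

**Proof:** Let $H=1+\ln n\le(1+o(1))\rho$. Write $\mathrm{OPT}=\Phi+\lambda T$, where $\Phi$ is the first-stage cost of an optimal plan.

*Case 1: $\lambda\ge\rho/g^2$.* For each $\tau\in\{0,w_1,\dots,w_n\}$, let $X_\tau$ be the greedy cover of $C_\tau$. Output the $X_\tau$ that minimizes $c(X_\tau)+\lambda k\tau$. In the second stage, buy the cheapest set for each uncovered active client.

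Let $C$ be the set of clients that the optimal plan leaves uncovered. If $C$ is empty, $\tau=0$ gives cost at most $H\Phi$. Otherwise, put $\mu=Hg^3/\rho$ and $\beta=(1+g^{-1/2})\rho$. Since $\rho\ge L/2$,
$$\ln\frac{\beta}{e\mu}\ \ge\ 2g-\ln\ln n-O(\ln g).$$
As $2g-\ln\ln n\ge g$, condition (1) holds for large $m$. Apply Lemma 1 with $M=T$, and round $\tau$ down to a candidate value, which does not change $C_\tau$. Since $H/\mu\le\lambda/g$, the algorithm pays at most
$$H(\Phi+\beta T/\mu)+\lambda\beta T\ \le\ H\Phi+(1+1/g)\beta\lambda T\ \le\ (1+o(1))\rho\,\mathrm{OPT}.$$

*Case 2: $\lambda<\rho/g^2$.* Put $\mu=\ln^3m$ and $\beta=\mu+2\ln^2m$. The left side of (1) is at least $(\beta-\mu)^2/(3\mu)>\ln m$. By solving at most $n$ linear programs, find the least $\tau$ with $\mathrm{cov}^*(C_\tau)\le k\tau/\mu$. Cover $C_\tau$ greedily, and use Lemma 2 in the second stage.

Let $M\le\Phi+T\le\mathrm{OPT}$ be the fractional max-min value. Lemma 1, applied to all clients, gives $k\tau\le\beta M$. The first stage therefore costs at most $H\beta M/\mu=(1+o(1))HM$. The second costs at most $\lambda(1+\ln\beta)M=O(\rho/g)M$. ■

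**Theorem 2** *The fractional problem has a $(1+o(1))L$-estimation and a $(\frac12+o(1))L$-approximation.*

**Proof:** Let $Z=\min_\tau\big(\mathrm{cov}^*(C_\tau)+\lambda k\tau\big)$. We can compute $Z$ and a plan of cost at most $Z$.

Write $\mathrm{OPT}=\Phi+\lambda T$, and let $C$ consist of the clients that the optimal plan covers to extent less than $1/g$. The other clients have a fractional cover of cost $g\Phi$. If $C$ is nonempty, Lemma 1 applies to it with $M=T/(1-1/g)$. Hence, whenever (1) holds,
$$Z\le g\Phi+(1+o(1))\Big(1+\frac1{\lambda\mu}\Big)\beta\lambda T .$$
Taking $\mu=g$ and $\beta=(1+g^{-1/2})L$ proves the first claim.

If $\lambda\ge L/2$, taking $\mu=g/L$ and $\beta=(1+g^{-1/2})L/2$ proves the second. If $\lambda<L/2$, the empty plan costs at most $\lambda(\Phi+T)\le(L/2)\,\mathrm{OPT}$. ■

## 3 Hardness of the max-min problem

A *label cover* instance has a bipartite multigraph $(U,V,E)$, label sets $\Sigma_u$ for $u\in U$, a label set $\Gamma$ for $V$, and a map $\pi_e:\Sigma_u\to\Gamma$ for each edge $e=uv$. Labels $\sigma$ of $u$ and $\gamma$ of $v$ satisfy $e$ if $\pi_e(\sigma)=\gamma$. The *value* is the largest fraction of edges satisfied by a labeling. The *size* $N$ bounds the numbers of vertices, edges and labels.

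A reduction has *soundness* $\eta$ if it maps satisfiable formulas to instances of value 1, and other formulas to instances of value at most $\eta$. We use the following known reductions from 3SAT formulas of size at most $s$.

* **(F1)** For $\eta<1/2$, there is one with soundness $\eta$, and with size and time $s^{O(\log(1/\eta))}$ [2, 17].
* **(F2)** For every constant $c$, there is a polynomial-time one with soundness $(\ln s)^{-c}$ [7, Corollary 1.4].

We may assume that parallel edges carry the same map, by deleting the labels on which they disagree. We may also assume that all vertices of $U$ have the same degree. To arrange this, let $\Delta$ be the maximum degree, and replace $u$ by $\deg(u)$ copies of degree $\Delta$, each repeating the edges of $u$ as evenly as possible. These changes preserve value 1 and at most double the soundness.

The next lemma is the main construction. Like [11, Theorem 5], it exchanges the roles of points and sets in a reduction in the style of Feige [10]. Its soundness analysis uses disagreement among neighbors, as in [10, 15]. The parameter $Q$ controls how sparse a scenario may be while still being covered at $D$ points per set.

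**Lemma 3** *Let a label cover instance of size $N$ be given, together with integers $D$, $1\le Q\le D^2$ and $k\ge DN$, where $D$ is sufficiently large. Put $R_0=\lceil DQ\ln D\rceil$. One can construct a set system with at most $k^2$ points, called items, and at most $k^{O(1)}R_0^D$ sets, in time polynomial in the latter bound, with these properties.*

1. *All items can be covered by $k$ sets.*
2. *If the value is 1, there is a collection $K$ of items, no two in a common set, with $(1-1/D)k\le|K|\le k$.*
3. *If the value is at most $D^{-12}$, every collection $F$ of items can be covered by $(1+o(1))|F|/D+8k/(QD)$ sets, where $o(1)$ refers to $D\to\infty$.*

**Proof:** Replace each vertex of $U$ by $\lfloor k/|U|\rfloor$ copies. This preserves the value, and now $(1-1/D)k\le|U|\le k$. The items are the pairs $(u,\sigma)$ with $\sigma\in\Sigma_u$. For each $u$, include the set $S_u$ of all its items. This gives property 1.

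For an edge $e=uv$ and $\gamma\in\Gamma$, the *cell* $(e,\gamma)$ at $v$ consists of the items $(u,\sigma)$ with $\pi_e(\sigma)=\gamma$. We call $\gamma$ its label. Cells at $v$ with different labels are disjoint.

We define a family $\mathcal F(B,R)$ of sets. Fix $v\in V$ and identify its edges with $1,\dots,d$. Let $B'$ and $d'$ be $B$ and $d$ rounded up to powers of two. Take standard polynomial-size pairwise independent families of functions
$$h:\Gamma\to[B'],\qquad \phi:\Gamma\times[R]\to[d'].$$
For every $v,h,\phi$ and every $z\in[R]^B$, include the union of the cells
$$\big(\phi(\gamma,z_{h(\gamma)}),\,\gamma\big)$$
over all $\gamma$ with $h(\gamma)\le B$ and $\phi(\gamma,z_{h(\gamma)})\le d$.

Our system consists of the sets $S_u$ and the families $\mathcal F(D,R_0)$ and $\mathcal F(\lfloor D/6\rfloor,D^6)$. It has the stated size.

For property 2, let $K$ consist of the items of a perfect labeling. A cell at $v$ contains at most one item of $K$, and contains one only if its label is the label of $v$. Each of our unions uses at most one cell with that label.

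For property 3 we need the following claim.

*Claim. Let $Y$ be a collection of at least $\theta d$ cells at $v$, at most $d/R$ of which have any given label. Then some set of $\mathcal F(B,R)$ includes at least $B\big(1-8B/(\theta R)\big)$ cells of $Y$ with distinct labels.*

To prove it, choose $h$ and $\phi$ independently at random. Let $Z_\gamma$ count the $x\in[R]$ with $(\phi(\gamma,x),\gamma)\in Y$. Then $\mathbb E Z_\gamma\le1$, and pairwise independence gives $\mathbb E Z_\gamma^2\le2\,\mathbb E Z_\gamma$. For $b\in[B]$, let
$$Y_b=\sum_\gamma\mathbf 1[h(\gamma)=b]\,Z_\gamma.$$
The summands are uncorrelated, so $\mathrm{Var}\,Y_b\le2\,\mathbb E Y_b$. Also $\mathbb E Y_b=R|Y|/(B'd')\ge\theta R/(4B)$. Chebyshev's inequality gives $\Pr[Y_b=0]\le8B/(\theta R)$.

Fix $h,\phi$ for which the number of $b$ with $Y_b>0$ is at least its expectation. For each such $b$, some value of $z_b$ selects a cell of $Y$ whose label lies in $h^{-1}(b)$. This proves the claim.

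Now assume that the value is at most $D^{-12}$, and let $f=|F|/k\ge D^{-3}$. We show that

* (a) some set contains at least $D/7$ items of $F$;
* (b) if $f\ge1/Q$, some set contains at least $(1-192/\ln D)D$ items of $F$.

Both hold if some $S_u$ contains $D$ items of $F$, so assume that none does. The *load* of a cell is the number of items of $F$ in it. We consider only cells of positive load. By regularity, their total load is at least $f|E|$.

Call $\gamma$ *popular* at a vertex $v$ of degree $d$ if more than $d/D^6$ cells at $v$ have label $\gamma$. There are at most $Dd$ cells at $v$, so at most $D^7$ labels are popular.

Label each $u$ by a random one of its items in $F$, and each $v$ by a random popular label, wherever these exist. If the cells with popular labels have total load $P$, this satisfies at least $P/D^8$ edges in expectation. Hence $P\le D^{-4}|E|\le f|E|/2$. So there is a vertex $v$, of degree $d>0$, at which the cells with unpopular labels have total load at least $fd/2$. From now on we use only these cells. Since $R_0\le D^6$, they meet the claim's condition on labels for both families.

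Any subcollection of total load at least $fd/4$ has at least $d/(4D^4)$ cells. By the claim, a set of $\mathcal F(\lfloor D/6\rfloor,D^6)$ includes at least $D/7$ of them with distinct labels. This proves (a). It also proves (b) if the cells of load at least 7 have total load at least $fd/4$.

In the remaining case of (b), there are at least $fd/24\ge d/(24Q)$ cells of load at most 6. The claim for $\mathcal F(D,R_0)$ then gives (b).

To cover $F$, apply (b) until fewer than $k/Q$ items remain, and then (a) until fewer than $k/D^3$ remain. Cover the rest one at a time. The last two phases use at most $7k/(QD)+k/D^3\le8k/(QD)$ sets. ■

We will use the lemma in two settings. In both, the soundness is $D^{-12}$ and $k=DN$.

* **(S1)** Take $D=\lceil A\ln s/\ln\ln s\rceil$ for a large constant $A$, and use (F2) with $c=13$. The construction takes polynomial time. For large $s$ we have $\ln k=O(D\ln D/A)$, with an absolute implied constant.
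* **(S2)** Take $D=\lceil s^\delta\rceil$ for an arbitrarily small constant $\delta$, and use (F1). The construction takes time $2^{O(s^{2\delta})}$, and $\ln k=O(\ln^2s)$.

In (S2) we duplicate sets until $\ln m\ge D$. An instance with $k^{O(1)}$ clients then satisfies $\ln n\le g^3$.

**Theorem 3** *Fix $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, neither the fractional nor the integral max-min value has a $(1-\epsilon)L$-estimation, even with unit costs. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, this remains true for instances with $\ln n\le g^3$. The same statements hold for estimating* OPT.

**Proof:** Apply Lemma 3 with $Q=\lceil\ln D\rceil$, taking the items as clients. Use (S1) for the first statement and (S2) for the second. Both max-min values are at least $(1-1/D)k$ for a satisfiable formula, and at most $(1+o(1))k/D$ otherwise.

For large $A$ and $s$ we have $\ln m\le(1+\epsilon/2)D\ln D$, and hence $L\le(1+\epsilon/2)D$. A $(1-\epsilon)L$-estimation therefore distinguishes the two cases. For OPT, set $\lambda=1$. ■

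## 4 Hardness of finding a plan

Theorem 3 says nothing about finding plans, since the empty plan is optimal when $\lambda=1$. For edge cover, Feige et al. [11, Appendix D] hide one yes instance among many no instances and assume that it is hard to locate. The following lemma makes such an assumption unnecessary. Its proof is the pruning argument used for selective and membership comparable sets [19, 1, 3, 16].

Given formulas $\psi_1,\dots,\psi_\ell$, an *eliminator* either correctly reports that one of them is satisfiable, or names an index. If exactly one formula is satisfiable, it must not name that formula's index.

**Lemma 4** *If there is an eliminator for lists of $\ell(s)\ge2$ formulas of size at most $s$ that runs in time $t(s)$, then 3SAT can be decided in time $\mathrm{poly}(s,\ell(s))\,t(s)$.*

**Proof:** Maintain a list of restrictions of the input formula that has a satisfiable member if and only if the input is satisfiable. For each variable in turn, replace every member by its two restrictions.

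While the list has at least $\ell$ members, run the eliminator on $\ell$ of them. Accept if it reports satisfiability, and otherwise delete the member it names. If that member was satisfiable, then so was another, so the invariant is preserved. When all variables have been set, evaluate the remaining members. ■

### 4.1 Fractional and unweighted set cover

**Theorem 4** *Fix $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, the fractional problem with unit costs has no $(\frac12-\epsilon)L$-approximation. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the same holds for the integral problem with unit costs and $\ln n\le g^3$.*

**Proof:** Use (S1) for the first statement and (S2) for the second. Put
$$\lambda=\lceil D\ln D\rceil,\qquad \ell=\lceil\lambda\ln D\rceil,\qquad Q=\lceil\ell\ln D\rceil.$$
Given $\psi_1,\dots,\psi_\ell$, apply Lemma 3 to each, and take the disjoint union of the resulting systems, which we call *blocks*.

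Here $\ln R_0=(2+o(1))\ln D$. For large $A$ and $s$, it follows that $L\le(2+\epsilon)D$, so the assumed algorithm has ratio at most $(1-\epsilon)D$. Run it, and name a block on which its plan spends least. We show that this is an eliminator.

Suppose that only $\psi_j$ is satisfiable. One possible plan covers all of block $j$. By properties 1 and 3,
$$\mathrm{OPT}\le k+\lambda\Big((1+o(1))\frac kD+\frac{8\ell k}{QD}\Big)=(1+o(1))\frac{\lambda k}{D}. \tag{2}$$
The algorithm's plan thus costs at most $(1-\epsilon/2)\lambda k$.

If $j$ is named, the plan spends at most $\lambda k/\ell\le k/\ln D$ on block $j$. Let the adversary activate the collection $K$ of that block. No set contains two of its items, so the second stage costs at least $\lambda(|K|-k/\ln D)=(1-o(1))\lambda k$, even fractionally. This is a contradiction, and Lemma 4 completes the proof. ■

### 4.2 The threshold for general costs

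To reach $\rho$, we must reduce the number of blocks by a factor of about $\ln n$. We do so by making a block that much more expensive to cover, except for a planner who can solve a hard instance of ordinary set cover. We use the logarithmic hardness of set cover [18, 7] in the following form, obtained by padding the formula.

* **(F3)** There is a constant $b\in(0,1)$ with this property. From a large integer $q$ and a formula of size at most $q^b$, one can compute in time $\mathrm{poly}(q)$ a family $\mathcal T$ covering a universe $P$, and an integer $t$, with $|P|,|\mathcal T|,t\le q$. If the formula is satisfiable, $t$ members of $\mathcal T$ cover $P$. Otherwise every cover has more than $bt\ln q$ members.

**Theorem 5** *Fix $\epsilon>0$. Let $n(m)$ be computable in time $\mathrm{poly}(m)$ and satisfy $g^3\le\ln n(m)\le L$ for all large $m$. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, robust set cover with general costs has no $(1-\epsilon)\rho$-approximation on the instances with $m$ sets and $n(m)$ clients.*

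**Proof:** Assume $\epsilon\le1/2$ and fix $\delta>0$. For formulas of size at most $s$, put $m=2^{\lceil s^\delta\rceil}$ and $n=n(m)$. By Lemma 4, it suffices to build an eliminator that runs in time $\mathrm{poly}(m)$.

*Parameters.* Let $\rho'=\ln m/(2g-\ln\ln n)$, so that $L/2\le\rho'\le L$. If $\ln n\ge L/2$, then $\rho'=(1-o(1))L$. Thus $\rho=(1+o(1))\rho'$ throughout our range. Put
$$D=\lfloor(1-\epsilon/2)\rho'\rfloor,\qquad a=\lfloor\ln n/g^2\rfloor,\qquad q=\lfloor n^{1/6}\rfloor,\qquad k=q^2,$$
$$\lambda=\lceil D\ln D\rceil,\qquad \ell=\lceil\lambda\ln D/a\rceil,\qquad Q=\lceil\ell\ln D\rceil.$$
For large $s$ we have $1\le a\le D$ and $Q\le D^2$, and the assumed ratio is at most $(1-\epsilon/2)D$.

Since $g=\Theta(\ln s)$, (F1) gives soundness $D^{-12}$ with size $N=\exp(O(g^2))=n^{o(1)}$. Hence $k\ge DN$ and $s\le q^b$.

*The blocks.* For each of $\psi_1,\dots,\psi_\ell$, take the system of Lemma 3, with item set $I$, and the triple $(P,\mathcal T,t)$ of (F3). Let $\Omega$ be the family of $a$-element subsets of $[aD^2+1]$, as in the standard integrality gap example for set cover. The clients of the block are $I\times\Omega\times P$. There are two kinds of sets.

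* For each set $S$ of Lemma 3 and each *index* $x\in[aD^2+1]$, there is an *ordinary* set $S\times\{\omega:x\notin\omega\}\times P$, of cost 1.
* For each $T\in\mathcal T$, there is a *key* $I\times\Omega\times T$, of cost $\kappa=\lceil24k/(bt)\rceil$.

The instance is the disjoint union of the $\ell$ blocks.

*Size.* We have $\ln|\Omega|=O(ag)=o(\ln n)$. So there are at most $\ell k^2|\Omega|q=n^{5/6+o(1)}$ clients. Moreover,
$$\ln R_0=2\ln D-\ln a+O(\ln g)\le2g-\ln\ln n+O(\ln g).$$
The logarithm of the number of sets is therefore at most
$$D\ln R_0+O(\ln n)\le(1-\epsilon/2+o(1))\ln m.$$
We add duplicates to obtain exactly $n$ clients and $m$ sets.

*The eliminator.* Run the approximation algorithm, and choose a block $j$ on which its plan spends least. The keys bought in this block correspond to a subfamily of its $\mathcal T$. Extend that subfamily greedily to a cover of $P$. If the result has at most $bt\ln q$ members, report satisfiability, which is correct by (F3). Otherwise name $j$.

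Suppose, for a contradiction, that $j$ is named and $\psi_j$ is the only satisfiable formula.

*The optimum is small.* Block $j$ can be covered by $t$ keys, at cost $O(k)$. Let $F$ be a set of clients in another block. Cover their items using property 3, and assign each client to one of the sets $S$ used. Split the clients assigned to each $S$ into as few groups of size at most $D^2$ as possible.

The $\Omega$-coordinates of a group together contain at most $aD^2$ indices. So some index is missing from all of them, and one ordinary set covers the group. The splitting adds at most $|F|/D^2$ sets. As in (2), we obtain $\mathrm{OPT}\le(1+o(1))\lambda k/D$.

The algorithm's plan therefore costs at most $(1-\epsilon/3)\lambda k$. It spends at most $\lambda k/\ell\le ak/\ln D$ on block $j$.

*The plan is expensive.* We turn the collection $K$ of block $j$ into a costly scenario, by choosing the two other coordinates for each of its items.

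The plan buys at most $ak/\kappa\le at=o(t\ln q)$ keys in block $j$. Let $P'\subseteq P$ be the set of points that they miss. Since satisfiability was not reported, the greedy algorithm needed more than $(b/2)t\ln q$ sets to cover $P'$. By the greedy bound and duality, there are nonnegative weights on $P'$, of total at least $bt/4$, that give each $T\in\mathcal T$ weight at most 1.

For each $i\in K$, independently draw $p_i\in P'$ in proportion to these weights. A given $T$ receives at most $4k/(bt)\le\kappa/6$ draws in expectation. It receives $\kappa$ or more with probability at most $2^{-\kappa}$, which is less than $1/q$ because $\kappa\ge k/t\ge q$. Fix an outcome in which every $T$ receives fewer than $\kappa$ draws.

Each ordinary set involves at most one item of $K$. Hence all but at most $k/\ln D$ items $i\in K$ are involved in at most $a$ of the ordinary sets bought. For each such $i$, choose $\omega_i\in\Omega$ containing the indices of those sets. The plan does not cover the client $(i,\omega_i,p_i)$.

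These clients form a scenario of size $(1-o(1))k$. An ordinary set contains at most one of them, and a key contains at most $\kappa$. So every set costs at least as much as the number of these clients it contains. The second stage costs at least $(1-o(1))\lambda k$, a contradiction. ■

## 5 Polynomial hardness in the number of clients

The instances of setting (S2) have quasi-polynomially many clients in terms of $D$. To reduce this to polynomially many, we use the Reed–Muller based verifier of Dinur, Harsha and Kindler [6, Theorem 5.2]. Taking its degree parameter to be a small power of $s$, and its field size a large power, gives the following.

* **(F4)** For every constant $\zeta>0$ there is a reduction to label cover with soundness $1/s$, with $|E|,|\Gamma|\le s^{O(1)}$ and $|\Sigma_u|\le2^{s^\zeta}$, that runs in time $2^{O(s^\zeta)}$.

The large label sets will affect only the sets of our instance, and not its clients.

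**Theorem 6** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. For every $\epsilon\in(0,1)$ there is $c>0$ such that robust set cover with unit costs has no approximation with ratio $\max\{n^c,(\ln m)^{1-\epsilon}\}$. Neither the fractional nor the integral max-min value has an estimation with this ratio.*

**Proof:** Choose $\delta<1/10$ such that 3SAT cannot be decided in time $2^{O(s^{3\delta})}$. Apply (F4) with $\zeta=\epsilon\delta/2$, and put
$$D=\lceil s^\delta\rceil,\qquad r=\lceil s^\zeta\rceil+1,\qquad W=Dr.$$
Every vertex has fewer than $2^r$ labels, and $W^5=o(s)$. Let $k=s^{O(1)}$ bound $|E|$, and repeat all edges equally often so that $k/2\le|E|\le k$.

The clients of a block are the pairs $(e,\gamma)$ with $\gamma$ in the image of $\pi_e$. A client is *at* both endpoints of its edge. A label $\sigma$ of $u\in U$ *explains* the clients $(e,\pi_e(\sigma))$ at $u$. A label $\gamma$ of $v\in V$ explains the clients $(e,\gamma)$ at $v$. There are two kinds of sets:

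* for each edge, the set of all its clients;
* for each vertex $x$, every set of $W$ clients at $x$ of which no label of $x$ explains more than $r$.

The first kind gives a cover of the block by at most $k$ sets. If the formula is satisfiable, a perfect labeling gives a collection $K$ with one client per edge, and every set contains at most $r$ of its clients.

Suppose that the formula is unsatisfiable, and let $F$ be a collection of clients that includes no set of the second kind. We show that $F$ is small.

Let $F'\subseteq F$ consist of at least $W$ clients at a vertex $x$. Some label of $x$ explains at least a $1/(6D)$ fraction of $F'$. Otherwise, a given label would explain $r$ members of a random $W$-subset of $F'$ with probability at most $\binom Wr(6D)^{-r}\le2^{-r}$. A union bound would then give a set of the second kind inside $F$.

Thus $O(D\ln s)$ greedily chosen labels explain all but at most $W$ of the clients of $F$ at $x$. For large $s$, a list of at most $2W$ labels explains them all. In particular, each edge has at most $2W$ clients in $F$. Choosing random labels from these lists satisfies each edge that has a client in $F$ with probability at least $(2W)^{-2}$. Therefore
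$$|F|\le(2W)^3k/s=o(k/W^2).$$
By repeatedly removing sets of the second kind, we can cover an arbitrary collection $F$ with $|F|/W+o(k/W^2)$ sets.

Both max-min values are therefore at least $k/(2r)$ for a satisfiable formula, and at most $2k/W$ otherwise. This rules out estimation with ratio $o(D)$.

For plans, take $\ell=W$ disjoint blocks and $\lambda=W$. If only $\psi_j$ is satisfiable, covering block $j$ shows that $\mathrm{OPT}\le3k$. An algorithm with ratio $o(D)$ returns a plan of cost $o(Dk)$, which spends $o(k/r)$ on its cheapest block. If that block were $j$, at least $k/3$ clients of $K$ would remain uncovered. They would cost at least $\lambda k/(3r)=Dk/3$, which is impossible. Naming the cheapest block is therefore an eliminator, and Lemma 4 applies.

All these instances have $n=s^{O(1)}$ and $\ln m=O(W\ln s)=O(D^{1+\epsilon/2}\ln s)$. They are built in time $2^{O(s^{3\delta})}$. For small enough $c$, both $n^c$ and $(\ln m)^{1-\epsilon}$ are $o(D)$. ■

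## A Hardness of robust edge cover

In edge cover, the clients are the vertices of a graph and the sets are its edges. Feige et al. gave a 2-approximation for the robust problem with unit costs. The instance below, including its parameters, is theirs [11, Appendix D]. Our addition is the use of Lemma 4.

**Theorem 7** *Unless $\mathrm P=\mathrm{NP}$, robust edge cover with unit costs has no $(2-\eta)$-approximation for any constant $\eta>0$.*

**Proof:** Let $1/\epsilon$ be a large integer. It is NP-hard to distinguish graphs with an independent set containing an $\epsilon$ fraction of the vertices from graphs with none containing an $\epsilon^5$ fraction ([14], as used in [11, Proposition 6]).

Apply this reduction to $\ell=\epsilon^{-3}$ formulas. Replace vertices by independent sets of twins so that all the graphs have the same order $\nu$, a multiple of $1/\epsilon$. Add to each graph one vertex adjacent to all its other vertices. Take the disjoint union, with $k=\epsilon\nu$ and $\lambda=\epsilon^{-2}$.

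Suppose that only $\psi_j$ is satisfiable. Graph $j$ can be covered by $\nu$ edges. In any other graph, a maximal matching on a vertex set $F$ extends to a cover of $F$ by at most $(|F|+\epsilon^5\nu)/2$ edges. Hence
$$\mathrm{OPT}\le\nu+\lambda(k+\ell\epsilon^5\nu)/2=(1+3\epsilon)\lambda k/2.$$

For small $\epsilon$, a $(2-\eta)$-approximate plan costs less than $(1-\epsilon)\lambda k$. It buys at most $\lambda k/\ell=\epsilon k$ edges in the graph where it spends least. If that were graph $j$, an independent set of size $k$ would force a second-stage cost of at least $(1-\epsilon)\lambda k$, which is impossible. Naming that graph is therefore a polynomial-time eliminator, and Lemma 4 gives $\mathrm P=\mathrm{NP}$. ■
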